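\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Q}{\mathcal Q}
\newcommand{\UU}{\mathcal U}
\newcommand{\HH}{\mathcal H}
\newcommand{\kk}{\mathsf k}
\newcommand{\cc}{\mathsf c}
\newcommand{\mm}{\mathsf m}
\newcommand{\bN}{\beta^{\mathcal N}}
\newcommand{\bLB}{\beta^{LB}}
\newcommand{\bD}{\beta^{LB}_{d}}
\newcommand{\Oo}{\Omega_{\mathrm{obs}}}

\title[Two-sided inf-sup bounds for space-time optimal control]{Two-Sided Bounds for the Babu\v ska Inf-Sup Constant of Parabolic Optimal Control Problems in Space-Time Formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

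\begin{abstract}
Strazzullo, Ballarin and Rozza certified space-time reduced basis solutions of parabolic optimal control problems through the lower bound $\alpha\gamma$ for the Babu\v ska inf-sup constant of the optimality system. Here $\alpha\le1$ is the penalization parameter, $\gamma$ is the coercivity constant, and the control and observation domains must coincide. For arbitrary bounded, time-independent control and observation operators, we find the largest lower bound that depends on the state equation only through $\gamma$ and holds for all time horizons. For coinciding domains it is at least $2\gamma\sqrt\alpha/(1+\alpha)$. We then determine the inf-sup constant itself, up to constant factors, for convection-diffusion equations with distributed control and an arbitrary measurable observation set. It is of order $\alpha/\ell^2$ for an explicit geometric length $\ell$, and a lower bound computed from spatial eigenvalue problems has the same order. This holds uniformly in $\alpha\le1$, the time step, the horizon $T\ge1$ and the observation set. It assumes an $H^2$-regular polytope in dimension at most three, a corkscrew condition on the control domain, and quasi-uniform linear elements that resolve $\ell$. For Neumann control adjacent to a Lipschitz observation domain in dimensions two and three, the order is $\alpha^{2/3}$ for small $\alpha$ and mesh size $h\le\alpha^{2/3}$. All results have steady counterparts.
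\end{abstract}

\maketitle

\section{Introduction}

Optimal control problems governed by parametrized partial differential equations often have to be solved for many values of a parameter $\bmu$. For a parabolic equation, each solve couples a forward and a backward evolution and is expensive. The reduced basis (RB) method \cite{HRS} projects the optimality system onto a small space of precomputed solutions. The standard certificate for the result is the dual norm of the residual divided by the Babu\v ska inf-sup constant $\bN$ of the system. Numerical lower bounds for this constant were used for steady problems in \cite{NRMQ}, but they become very costly in a space-time discretization.

Building on the space-time formulations of \cite{LSTY,UP}, Strazzullo, Ballarin and Rozza \cite{SBR} replaced this computation by the explicit estimate
\begin{equation}\label{old}
\bN\ \ge\ \gamma\,\frac{\min\{\alpha,1\}}{\max\{\alpha,1\}}\qquad\text{if }\Omega_u=\Oo .
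\end{equation}
Here $\gamma$ is the coercivity constant of the state equation, $\alpha$ is the penalization parameter, and $\Omega_u$, $\Oo$ are the control and observation domains. Their experiments show that \eqref{old} loses accuracy as $\alpha$ decreases. Sharpening the bound, allowing $\Omega_u\ne\Oo$ and treating boundary control are among the problems they leave open.

Partial answers follow from other work. For coinciding domains, the $\alpha$-robust estimates of \cite{SZ,Zul} and \cite[Remark 2.5]{GKVW1} yield the order $\sqrt\alpha$ once the scaling of the adjoint variable is undone. Different control and observation operators are allowed in the RB bounds of K\"archer, Grepl, Veroy and coauthors \cite{KBGV,KG,KTGV} and in the analysis of Gaspoz, Kreuzer, Veeser and Wollner \cite{GKVW1,GKVW2}. The latter gives the order $\alpha$ in the norms used here. These general estimates involve the two operators only through their norms, so they cannot detect the position of $\Oo$ relative to $\Omega_u$. For limited observation, stability uniform in $\alpha$ is obtained in \cite{MNN}, in different, $\alpha$-dependent norms. Sharp bounds in terms of Brezzi constants, and gap estimates for block matrices, can be found in \cite{KSZ,VV}.

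Our aim is to find the size of $\bN$ for a given configuration, and to reach it with a computable bound. The contributions are the following.
\begin{itemize}
\item[$\circ$] For all bounded, time-independent control and observation operators, we give a lower bound $\bLB$ in terms of the extreme eigenvalues of one spatial pencil (Theorem \ref{th:lb}). For \emph{each} such pair of operators, it is the largest bound that uses the state equation only through $\gamma$ and holds for all horizons (Theorem \ref{th:opt}). For coinciding domains and $\alpha\le1$, it improves \eqref{old} by at least the factor $2/(\sqrt\alpha(1+\alpha))$.
\item[$\circ$] For convection-diffusion equations with distributed control and any measurable $\Oo$, we prove that $\bN$ is comparable to $\alpha/\ell^2$. Here $\ell$ is the supremum of the radii $r$, below a fixed cap, for which some ball centered in $\Omega_u$ has $|B(x,r)\cap\Oo|<\alpha r^{n-4}$. A second computable lower bound is comparable to the same quantity (Theorems \ref{th:rb} and \ref{th:main}). The constants do not depend on $\alpha\le1$, $T\ge1$, the time step or $\Oo$. We assume dimension $n\le3$, $H^2$-regularity, a corkscrew condition on $\Omega_u$, and quasi-uniform linear elements resolving $\ell$. Observation measures are allowed too, and every power of $\alpha$ between $1/2$ and $1$ occurs.
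\item[$\circ$] For the same equations, suppose that $\Omega_u\subseteq\Oo$ is open and that $\gamma$ equals the diffusion coefficient. Then $\bLB/\bN\to1$ as $\alpha\to0$ with mesh size $h=o(\sqrt\alpha)$ (Theorem \ref{th:exact}). For Neumann control on part of the boundary of a Lipschitz observation domain, with $n=2,3$, both $\bLB$ and $\bN$ are of order $\alpha^{2/3}$ when $\alpha$ is small and $h\le\alpha^{2/3}$ (Theorem \ref{th:bdry}).
\end{itemize}
Describing a spectral quantity by a critical radius is an idea from the theory of Schr\"odinger operators, due to Otelbaev and to Fefferman and Phong; see \cite{Fef,FNR,Shen}, and \cite{Maz} for related inequalities with measures. We know of no earlier use of it for the inf-sup constant of an optimality system.

Section \ref{sec:pb} states the problem. Section \ref{sec:hf} introduces the discretization and proves the optimal lower bound. Section \ref{sec:rb} derives the second bound and the RB certificate. Section \ref{sec:sharp} contains the two-sided estimates, and Section \ref{sec:end} concludes.

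\section{Problem Formulation}\label{sec:pb}

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded Lipschitz domain whose boundary is split into $\Gamma_D$ and $\Gamma_N$. Put $H=L^2(\Omega)$ and $Y=\{v\in H^1(\Omega):v|_{\Gamma_D}=0\}$. We equip $Y$ with a Hilbert norm equivalent to that of $H^1(\Omega)$, and let $C_\Omega$ satisfy $\norm v_H\le C_\Omega\norm v_Y$. The control takes values in a Hilbert space $U$. We assume the following.
\begin{enumerate}
\item[(a)] $a$ is a continuous bilinear form on $Y$ with $a(v,v)\ge\gamma\norm v_Y^2$, where $\gamma>0$.
\item[(b)] $m$ is a symmetric bilinear form on $Y$ with $0\le m(v,v)\le c_m\norm v_Y^2$.
\item[(c)] $E:Y\to U$ is linear, and $c(v,w):=(Ev,Ew)_U$ satisfies $c(v,v)\le c_c\norm v_Y^2$.
\end{enumerate}
All these objects may depend on $\bmu$, which we omit from the notation. Given $\alpha>0$, a desired state $y_d$, a load $G$ and an initial value $y(0)$, we minimize
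\[
\frac12\int_0^T m(y-y_d,y-y_d)\,dt+\frac\alpha2\int_0^T\norm u_U^2\,dt
\]
subject to $\langle\partial_ty,v\rangle+a(y,v)=(u,Ev)_U+\langle G,v\rangle$ for all $v\in Y$. The optimal control is given by $\alpha u=Ep$, where the adjoint variable solves
\[
-\langle\partial_tp,v\rangle+a(v,p)+m(y,v)=m(y_d,v)\quad\forall v\in Y,\qquad p(T)=0 .
\]
For \emph{distributed control}, $U=L^2(\Omega_u)$ and $E$ is the restriction to $\Omega_u\subseteq\Omega$. For \emph{boundary control}, $U=L^2(\Gamma_u)$ and $E$ is the trace on $\Gamma_u\subseteq\Gamma_N$. \emph{Observation on $\Oo$} means $m(v,w)=\int_{\Oo}vw$. The case covered by \eqref{old} is $c=m$.

\section{Space-Time discretization: the High Fidelity problem}\label{sec:hf}

\subsection{Discretization and well-posedness}
We keep the discretization and the norms of \cite{SBR}. Let $Y_h\subset Y$ be a nontrivial finite element space and let $\Delta t=T/N_t$. The space $\Q=Y_h^{N_t}$ consists of functions $v=(v_1,\dots,v_{N_t})$ that are piecewise constant in time, with norm $\norm v_\Q^2=\Delta t\sum_k\norm{v_k}_Y^2$. The norms $\norm\cdot_\HH$, $\norm\cdot_\UU$ and the forms $\cc$, $\mm$ are obtained from $\norm\cdot_H$, $\norm\cdot_U$, $c$, $m$ by the same summation. With the convention $v_0=0$, set
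\[
\kk(v,w)=\sum_{k=1}^{N_t}(v_k-v_{k-1},w_k)_H+\Delta t\sum_{k=1}^{N_t}a(v_k,w_k).
\]
In any scalar product, $(v_k-v_{k-1},v_k)\ge\frac12(\norm{v_k}^2-\norm{v_{k-1}}^2)$. Hence
\begin{equation}\label{coer}
\kk(v,v)\ge\gamma\norm v_\Q^2 .
\end{equation}
The high-fidelity solution $(y^{\mathcal N},p^{\mathcal N})\in\Q\times\Q$ satisfies
\begin{equation}\label{hf}
\mathcal B((y^{\mathcal N},p^{\mathcal N}),(z,q))=\langle\mathcal F,(z,q)\rangle\qquad\forall(z,q)\in\Q\times\Q,
\end{equation}
where $\mathcal F$ collects the data and
\[
\mathcal B((y,p),(z,q))=\kk(y,z)-\alpha^{-1}\cc(p,z)+\mm(y,q)+\kk(q,p).
\]
The Babu\v ska inf-sup constant is
\[
\bN=\inf_{(y,p)\ne0}\ \sup_{(z,q)\neq0}\ \frac{\mathcal B((y,p),(z,q))}{(\norm y_\Q^2+\norm p_\Q^2)^{1/2}(\norm z_\Q^2+\norm q_\Q^2)^{1/2}} .
\]
The steady constant $\beta_s$ is defined in the same way, with $Y_h,a,c,m$ in place of $\Q,\kk,\cc,\mm$.

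Exchanging $z$ and $q$ makes $\mathcal B$ symmetric. Therefore $\bN$ is the smallest modulus of an eigenvalue $\lambda\in\mathbb R$ of
\begin{align}
\kk(y,z)-\alpha^{-1}\cc(p,z)&=\lambda(p,z)_\Q&&\forall z\in\Q,\label{e1}\\
\kk(q,p)+\mm(y,q)&=\lambda(y,q)_\Q&&\forall q\in\Q.\label{e2}
\end{align}
For $\tau\ge0$, let $\sigma_{\min}(\tau)$ and $\sigma_{\max}(\tau)$ be the minimum and the maximum of
\[
c(v,v)-\tau\,m(v,v)\qquad\text{over }v\in Y_h,\ \norm v_Y=1 .
\]
These are eigenvalues of a spatial problem that involves none of $a$, $\alpha$, $T$, $\Delta t$. Define
\begin{equation}\label{LB}
\beta_+=\sup_{\tau>0}\frac{2\gamma\sqrt{\alpha\tau}-\sigma_{\max}(\tau)}{\alpha+\tau},\qquad
\beta_-=\sup_{\tau>0}\frac{2\gamma\sqrt{\alpha\tau}+\sigma_{\min}(\tau)}{\alpha+\tau},\qquad
\bLB=\min\{\beta_+,\beta_-\}.
\end{equation}

\begin{lemma}\label{lem:gap}
Every eigenvalue $\lambda\ge0$ of \eqref{e1}--\eqref{e2} satisfies $\lambda\ge\beta_+$, and every eigenvalue $\lambda\le0$ satisfies $-\lambda\ge\beta_-$. Moreover,
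\begin{equation}\label{crude}
\beta_+\ge\frac{\gamma^2}{\gamma+c_c/\alpha},\qquad\beta_-\ge\frac{\gamma^2}{\gamma+c_m}.
\end{equation}
\end{lemma}

\begin{proof}
Let $(y,p)$ be an eigenvector with $\lambda\ge0$. Then $y\ne0$, since otherwise \eqref{e2} and \eqref{coer} give $p=0$. As in the RB error analysis of \cite{KBGV,KTGV}, we take $z=p$, $q=y$ and subtract, which removes $\kk$:
\begin{equation}\label{id}
\lambda\norm p_\Q^2+\alpha^{-1}\cc(p,p)=\lambda\norm y_\Q^2-\mm(y,y).
\end{equation}
The form $[\cdot,\cdot]=\lambda(\cdot,\cdot)_\Q+\alpha^{-1}\cc$ is symmetric and positive semidefinite. Taking $z=y$ in \eqref{e1} gives $\gamma\norm y_\Q^2\le[p,y]$. For every $\zeta>0$, \eqref{id} then yields
\[
2\zeta\gamma\norm y_\Q^2\le\zeta^2[p,p]+[y,y]
=\lambda(1+\zeta^2)\norm y_\Q^2+\alpha^{-1}\cc(y,y)-\zeta^2\mm(y,y).
\]
Multiply by $\alpha$, put $\tau=\alpha\zeta^2$, and use the definition of $\sigma_{\max}$ at each time step. This gives $2\gamma\sqrt{\alpha\tau}\le\lambda(\alpha+\tau)+\sigma_{\max}(\tau)$, so $\lambda\ge\beta_+$.

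Write $\kk^\top(v,w)=\kk(w,v)$. The substitution
\begin{equation}\label{swap}
(y,p,\lambda,\kk,m,c)\mapsto(p,-y,-\lambda,\kk^\top,\alpha^{-1}c,\alpha m)
\end{equation}
exchanges \eqref{e1} and \eqref{e2} and preserves \eqref{coer}. It also exchanges $\beta_+$ and $\beta_-$, as the change of variable $\tau\mapsto\alpha^2/\tau$ shows. This proves the claim for $\lambda\le0$.

For $d\ge0$, the number $\sup_{\zeta>0}(2\gamma\zeta-d)/(1+\zeta^2)$ is the positive root of $x(x+d)=\gamma^2$, and hence is at least $\gamma^2/(\gamma+d)$. Since $\sigma_{\max}\le c_c$, the choice $d=c_c/\alpha$ gives the first bound in \eqref{crude}. The second follows by \eqref{swap}.
\end{proof}

\begin{theorem}\label{th:lb}
Assume {\rm(a)--(c)}. For all $\alpha>0$, $T>0$ and $N_t\ge1$, problem \eqref{hf} has a unique solution and
\[
\bN\ge\bLB>0 .
\]
If $c=m$, then $\bLB\ge2\gamma\sqrt\alpha/(1+\alpha)$.
\end{theorem}

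\begin{proof}
The first statement follows from Lemma \ref{lem:gap}. If $c=m$, then $\sigma_{\min}(1)=\sigma_{\max}(1)=0$, and we take $\tau=1$ in \eqref{LB}.
\end{proof}

\subsection{Optimality of the lower bound}
The next result shows that \eqref{LB} cannot be improved, for any control and observation operators, without more information on $a$ or $T$.

\begin{theorem}\label{th:opt}
Fix $Y_h$, $\alpha>0$, $\gamma>0$, and $m$, $E$ as in {\rm(b), (c)}. There is a continuous bilinear form $a$ with $a(v,v)=\gamma\norm v_Y^2$ such that $\beta_s=\bLB$ and, for all $T$ and $N_t$,
\[
\bLB\le\bN\le\bLB+\pi C_\Omega^2/T .
\]
\end{theorem}

\begin{proof}
The proof of Lemma \ref{lem:gap} also gives $\beta_s\ge\bLB$ for every $a$ satisfying (a). We construct $a$ for which $\beta_+$ is an eigenvalue of the steady problem. The steady version of \eqref{swap} then provides a form for which $-\beta_-$ is an eigenvalue, and one of the two forms has $\beta_s=\bLB$.

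Let $m_0\ge0$ be the minimum of $m(v,v)$ on the unit sphere of $Y_h$. Then $-\tau m_0\le\sigma_{\max}(\tau)\le c_c-\tau m_0$. The quotient defining $\beta_+$ is therefore nonpositive at $\tau=0$, tends to $m_0$ at infinity, and exceeds $m_0$ for large $\tau$. So it attains its supremum $\lambda:=\beta_+$ at some $\tau=\alpha\zeta^2$ with $\zeta>0$. Set
\[
\Phi(\xi,v)=\lambda(1+\xi^2)-2\gamma\xi+\alpha^{-1}c(v,v)-\xi^2m(v,v).
\]
The function $\xi\mapsto\max_{\norm v_Y=1}\Phi(\xi,v)$ is nonnegative for $\xi>0$ and vanishes at $\zeta$. The maximizers at $\zeta$ form the unit sphere $\Sigma$ of an eigenspace. By Danskin's theorem \cite{Dan}, the right and left derivatives at $\zeta$ are the maximum and the minimum over $\Sigma$ of
\[
\partial_\xi\Phi(\zeta,v)=2\big(\zeta\lambda-\gamma-\zeta m(v,v)\big).
\]
The first is nonnegative and the second is nonpositive. The values of $m(v,v)$ on $\Sigma$ form an interval, so some $\varphi\in\Sigma$ satisfies $\zeta(\lambda-m(\varphi,\varphi))=\gamma$. Since $\Phi(\zeta,\varphi)=0$, its eigenvalue equation reads
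\begin{equation}\label{phi}
\alpha^{-1}c(\varphi,z)-\zeta^2m(\varphi,z)=\big(2\gamma\zeta-\lambda(1+\zeta^2)\big)(\varphi,z)_Y\qquad\forall z\in Y_h .
\end{equation}
Define $j(v)=(\zeta\lambda-\gamma)(\varphi,v)_Y-\zeta m(\varphi,v)$, so that $j(\varphi)=0$, and
\[
a(v,w)=\gamma(v,w)_Y+j(v)(\varphi,w)_Y-j(w)(\varphi,v)_Y .
\]
Then $a(v,v)=\gamma\norm v_Y^2$. For $q,z\in Y_h$, using \eqref{phi} in the last equality,
\begin{align*}
a(q,\varphi)&=\zeta\lambda(\varphi,q)_Y-\zeta m(\varphi,q),\\
a(\varphi,z)&=(2\gamma-\zeta\lambda)(\varphi,z)_Y+\zeta m(\varphi,z)
=\zeta^{-1}\big(\lambda(\varphi,z)_Y+\alpha^{-1}c(\varphi,z)\big).
\end{align*}
Thus $(\varphi,\varphi/\zeta)$ is a steady eigenvector with eigenvalue $\beta_+$.

It remains to prove $\bN\le\beta_s+\pi C_\Omega^2/T$. Take a steady eigenvector $(y,p)$ whose eigenvalue has modulus $\beta_s$, and put $\theta_k=\sin(\pi k/(N_t+1))$. In $\mathcal B((\theta y,\theta p),(z,q))$, the spatial terms define a functional of norm $\beta_s\norm{(\theta y,\theta p)}_{\Q\times\Q}$. The remaining terms are
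\[
\sum_{k=1}^{N_t}\big[(\theta_k-\theta_{k-1})(y,z_k)_H+(\theta_k-\theta_{k+1})(p,q_k)_H\big].
\]
Since $\sum_{k=1}^{N_t+1}(\theta_k-\theta_{k-1})^2\le(\pi/N_t)^2\sum_k\theta_k^2$, they define a functional of norm at most $(\pi C_\Omega^2/T)\norm{(\theta y,\theta p)}_{\Q\times\Q}$.
\end{proof}

The extremal form need not come from a differential operator. To estimate $\bN$ for a given equation, we relate it to the control-to-state map. For $u\in U^{N_t}$, define $Su\in\Q$ by $\kk(Su,z)=(u,Ez)_\UU$ for all $z\in\Q$, and put
\[
J_0(u)=\alpha\norm u_\UU^2+\mm(Su,Su),\qquad\Lambda=\sup_{u\ne0}\frac{\norm{Su}_\Q^2}{J_0(u)} .
\]
We use the convention $1/0=\infty$.

\begin{lemma}\label{lem:Lambda}
Under {\rm(a)--(c)},
\[
\frac14\min\Big\{\frac1\Lambda,\frac{\gamma^2}{\gamma+c_m}\Big\}\le\bN\le\frac1\Lambda .
\]
\end{lemma}

\begin{proof}
Let $y=Su$, and let $(\bar y,\bar p)$ solve \eqref{hf} with right-hand side $(y,q)_\Q$. Then $\norm{\bar y}_\Q\le\norm y_\Q/\bN$, and $\bar y=S\bar u$ with $\bar u=E\bar p/\alpha$. For any control $u'$, the choice $z=0$, $q=Su'$ gives
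\[
\alpha(\bar u,u')_\UU+\mm(\bar y,Su')=(y,Su')_\Q .
\]
With $u'=\bar u$ we get $J_0(\bar u)\le\norm y_\Q^2/\bN$. With $u'=u$ we get $\norm y_\Q^4\le J_0(\bar u)J_0(u)$. Hence $\bN\norm y_\Q^2\le J_0(u)$, which is the upper bound.

For the lower bound, by Lemma \ref{lem:gap} it suffices to consider an eigenvalue with $0<\lambda\le\gamma^2/(4(\gamma+c_m))$. Normalize the eigenvector by $\norm y_\Q=1$, and put $u=Ep/\alpha$. By \eqref{id}, $\norm p_\Q\le1$ and $\alpha\norm u_\UU^2+\mm(y,y)\le\lambda$. By \eqref{e1} and \eqref{coer}, $\norm{y-Su}_\Q\le\lambda/\gamma\le1/4$. Therefore
\[
\tfrac34\le\norm{Su}_\Q\le\sqrt{\Lambda J_0(u)}\le\sqrt\Lambda\,\big(\sqrt\lambda+\sqrt{c_m}\,\lambda/\gamma\big)\le\tfrac32\sqrt{\Lambda\lambda},
\]
and $\lambda\ge1/(4\Lambda)$.
\end{proof}

\section{RB certification of parabolic optimal control problems}\label{sec:rb}

\subsection{Reduced Problem Formulation}
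Let $\Q_N\subset\Q$ be any subspace, for instance the aggregated span of state and adjoint snapshots used in \cite{NRMQ,SBR}. The reduced solution $(y_N,p_N)$ is the Galerkin solution of \eqref{hf} in $\Q_N\times\Q_N$. The proof of Lemma \ref{lem:gap} applies unchanged in $\Q_N$, so the reduced problem is well-posed and its inf-sup constant is also at least $\bLB$. We write
\[
e=(y^{\mathcal N}-y_N,p^{\mathcal N}-p_N),\qquad\mathcal R=\mathcal F-\mathcal B((y_N,p_N),\cdot).
\]

\subsection{Rigorous a posteriori error estimate}
For distributed control, parabolic regularity gives a second lower bound. Suppose that, for some $\nu>0$,
\begin{equation}\label{split}
a(v,w)=\nu(v,w)_Y+a_1(v,w),\qquad|a_1(v,w)|\le c_1\norm v_Y\norm w_H .
\end{equation}
Define $L:Y_h\to Y_h$ by $(Lv,w)_H=(v,w)_Y$ for all $w\in Y_h$. Let $\varrho\in[0,C_\Omega]$ be the smallest number such that
\begin{equation}\label{rho}
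c(v,v)\le\varrho^2\norm v_Y^2+\varrho^4\big(\norm{Lv}_H^2+\alpha^{-1}m(v,v)\big)\qquad\forall v\in Y_h .
\end{equation}
Set $R=\max\{1,(1+c_1C_\Omega/\gamma)/\nu\}$ and
\begin{equation}\label{LBd}
\bD=\frac{\gamma^2}4\min\Big\{\frac{\alpha}{(1+2\gamma R)\varrho^2},\ \frac1{\gamma+c_m}\Big\}.
\end{equation}

\begin{theorem}\label{th:rb}
Under {\rm(a)--(c)},
\begin{equation}\label{est}
\norm e_{\Q\times\Q}\le\Delta_N:=\norm{\mathcal R}_{(\Q\times\Q)^*}/\bLB .
\end{equation}
If the control is distributed and \eqref{split} holds, then also $\bN\ge\bD$. In that case $\bLB$ may be replaced in \eqref{est} by $\max\{\bLB,\bD\}$.
\end{theorem}

\begin{proof}
Since $\mathcal B(e,\cdot)=\mathcal R$, any positive lower bound for $\bN$ can be used in \eqref{est}. It remains to prove $\bN\ge\bD$.

Let $y=Su$. By \eqref{coer}, $\norm y_\Q\le C_\Omega\norm u_\UU/\gamma$. Test the state equation with $z_k=Ly_k$. The time differences contribute $\sum_k(y_k-y_{k-1},y_k)_Y\ge0$, so
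\[
\nu\norm{Ly}_\HH^2\le(\norm u_\UU+c_1\norm y_\Q)\norm{Ly}_\HH .
\]
Thus $\norm{Ly}_\HH\le R\norm u_\UU$. Put $X^2=J_0(u)/\alpha$, so that $\norm u_\UU\le X$. Summing \eqref{rho} over the time steps gives $\cc(y,y)^{1/2}\le\varrho\norm y_\Q+\varrho^2RX$. Hence
\[
\gamma\norm y_\Q^2\le(u,Ey)_\UU\le\varrho X\norm y_\Q+\varrho^2RX^2
\le\frac\gamma2\norm y_\Q^2+\Big(\frac1{2\gamma}+R\Big)\varrho^2X^2 .
\]
This shows $\Lambda\le(1+2\gamma R)\varrho^2/(\gamma^2\alpha)$, and Lemma \ref{lem:Lambda} completes the proof.
\end{proof}

\begin{remark}[Offline and online cost]
Neither bound requires a space-time eigenvalue problem. Restricting the suprema in \eqref{LB} to finitely many $\tau$ still gives a lower bound for $\bN$. The right-hand side of \eqref{rho} increases with $\varrho$, so $\varrho$ can be bracketed by bisection, with one spatial eigenvalue problem per step. If $c$ and $m$ do not depend on $\bmu$ and $\alpha$ is fixed, these computations are done once. Online, one needs only $\gamma(\bmu)$ and, for $\bD$, also $\nu(\bmu)$ and $c_1(\bmu)$.
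\end{remark}

\section{Two-sided estimates for convection-diffusion problems}\label{sec:sharp}

Throughout this section, $\Omega$ is a Lipschitz polytope, $\Gamma_D$ has positive surface measure, and $\norm v_Y=\norm{\nabla v}_H$. The space $Y_h$ consists of continuous piecewise linear functions on a shape-regular, quasi-uniform mesh of size $h$ that is compatible with $\Gamma_D$, and $I_h$ is the nodal interpolant. We assume $\alpha\le1$, $T\ge1$, hypotheses (a)--(c), and
\begin{equation}\label{cdr}
a(v,w)=\int_\Omega\nu\nabla v\cdot\nabla w+(b\cdot\nabla v+b_0v)\,w
\end{equation}
with a constant $\nu>0$, $b\in W^{1,\infty}(\Omega)^n$ and $b_0\in L^\infty(\Omega)$. In particular, \eqref{split} holds. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $\alpha$, $h$, $\Delta t$ and $T$, and $A\simeq B$ if also $B\lesssim A$. We use the standard interpolation, inverse and Aubin--Nitsche estimates \cite{BS}.

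\subsection{Distributed control with arbitrary observation}
Balls $B(x,r)$ are open. We add three hypotheses.
\begin{enumerate}
\item[(d)] There is a finite Borel measure $\omega$ on $\overline\Omega$ such that $m(v,v)=\int v^2\,d\omega$ for all $v\in Y\cap C(\overline\Omega)$.
\item[(e)] (Corkscrew condition.) $\Omega_u$ is open and nonempty, and there are $\kappa,r_0\in(0,1]$ such that $\Omega_u\cap B(x,r)$ contains a ball of radius $\kappa r$ whenever $x\in\Omega_u$ and $r\le r_0$.
\item[(f)] ($H^2$-regularity.) If $f\in H$ and $w\in Y$ satisfy $(w,v)_Y=(f,v)_H$ for all $v\in Y$, then $\norm w_{H^2(\Omega)}\lesssim\norm f_H$.
\end{enumerate}
Hypothesis (d) covers observation on any measurable set, observation with a bounded weight, and observation on Lipschitz surfaces. Hypothesis (e) holds for finite unions of Lipschitz domains. Define
\begin{equation}\label{ell}
\ell=\sup\big\{r\in(0,r_0]:\ \omega(B(x,r))<\alpha\,r^{n-4}\ \text{ for some }x\in\Omega_u\big\}.
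\end{equation}
The function $r^{4-n}\omega(B(x,r))$ is nondecreasing and tends to zero with $r$. Hence $\ell>0$, and every $r<\ell$ belongs to the set in \eqref{ell}.

\begin{theorem}\label{th:main}
In the setting of this section, let the control be distributed and assume {\rm(d)--(f)}. There is $c_0\in(0,1]$ such that, whenever $h\le c_0\ell$,
\[
\frac\alpha{\ell^2}\ \lesssim\ \bD\ \le\ \bN\ \lesssim\ \frac\alpha{\ell^2}.
\]
The constants, including $c_0$, depend only on $\Omega$, $\Gamma_D$, the mesh regularity, $\nu$, $\gamma$, $\norm b_\infty$, $\norm{b_0}_\infty$, $\kappa$, $r_0$ and $c_m$.
\end{theorem}

\begin{proof}
The middle inequality is part of Theorem \ref{th:rb}.

\emph{Step 1: $\bN\lesssim\alpha/\ell^2$.} We construct a state supported in a poorly observed ball. Let $r=\ell/2$ and choose $x\in\Omega_u$ with $\omega(B(x,r))<\alpha r^{n-4}$. By (e), there is a ball $B(x',2\rho)\subset\Omega_u\cap B(x,r)$ with $\rho=\kappa r/2$. Fix a nonzero $\psi_0\in C_c^\infty(B(0,1))$ with $0\le\psi_0\le1$, and put $\psi=\psi_0((\cdot-x')/\rho)$ and $\varphi=I_h\psi$. We have $\norm\psi_Y\simeq\rho^{n/2-1}$ and $|\psi|_{H^2}\simeq\rho^{n/2-2}$. For $c_0$ small, all elements meeting the support of $\psi$ lie in $B(x',2\rho)$, and
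\[
\norm\varphi_Y\ge\norm\psi_Y-Ch|\psi|_{H^2}\gtrsim\rho^{n/2-1},\qquad
\norm\varphi_H\lesssim\rho^{n/2},\qquad
m(\varphi,\varphi)\le\omega(B(x,r))\lesssim\alpha\rho^{n-4}.
\]
For $v\in Y_h$, write $(\varphi,v)_Y=-(\Delta\psi,v)_H+(\varphi-\psi,v)_Y$. The interpolation and inverse estimates on these elements bound the last term by $C|\psi|_{H^2}\norm v_{L^2(\Omega_u)}$. Adding the lower order terms, we get
\[
|a(\varphi,v)|\lesssim\rho^{n/2-2}\norm v_{L^2(\Omega_u)}\qquad\forall v\in Y_h .
\]
By the Riesz theorem, there is $g\in U$ with $\norm g_U\lesssim\rho^{n/2-2}$ and $a(\varphi,v)=(g,Ev)_U$ on $Y_h$. Set
\[
y_k=\frac k{N_t}\,\varphi,\qquad u_k=\frac k{N_t}\,g+\frac1T\,\varphi .
\]
Then $y=Su$, $\norm y_\Q^2\gtrsim T\rho^{n-2}$ and $J_0(u)\lesssim T\alpha\rho^{n-4}$. Lemma \ref{lem:Lambda} gives $\bN\lesssim\alpha/\rho^2\simeq\alpha/\ell^2$.

\emph{Step 2: $\varrho\lesssim\ell$.} If $\ell>r_0/2$, this follows from $\varrho\le C_\Omega$. Otherwise put $r=2\ell$. Then $h\le r$, and \eqref{ell} gives
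\begin{equation}\label{mass}
\omega(B(x,r))\ge\alpha r^{n-4}\qquad\forall x\in\Omega_u .
\end{equation}
Let $v\in Y_h$, and let $w$ be as in (f) with $f=Lv$. Then $v$ is the Ritz projection of $w$, so
\[
\norm w_{H^2}\lesssim\norm{Lv}_H,\qquad\norm{w-v}_H+h\norm{w-v}_Y\lesssim h^2\norm{Lv}_H .
\]
On each closed element $K$, since $n\le3$, interpolation and an inverse estimate give
\[
\varepsilon_K:=\max_K|w-v|\lesssim h^{2-n/2}|w|_{H^2(K)}+h^{-n/2}\norm{I_hw-v}_{L^2(K)} .
\]
Therefore $\sum_K\varepsilon_K^2\lesssim h^{4-n}\norm{Lv}_H^2$. Extend $w$ to $\mathbb R^n$ by Stein's operator, which is bounded in both $H^1$ and $H^2$ \cite{Stein}. Then
\begin{equation}\label{ext}
\norm{\nabla w}_{L^2(\mathbb R^n)}\lesssim\norm v_Y+h\norm{Lv}_H,\qquad\norm{D^2w}_{L^2(\mathbb R^n)}\lesssim\norm{Lv}_H .
\end{equation}
Choose a maximal $r$-separated set $\{x_j\}\subset\Omega_u$. The balls $B_j=B(x_j,r)$ cover $\Omega_u$ and have bounded overlap. Since $h\le r$, each element meets a bounded number of them. By the scaled Sobolev and Poincar\'e inequalities on $B_j$, all $x,x'\in B_j\cap\overline\Omega$ satisfy
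\[
v(x)^2\lesssim v(x')^2+r^{2-n}\norm{\nabla w}_{L^2(B_j)}^2+r^{4-n}\norm{D^2w}_{L^2(B_j)}^2+\sum_{K\cap B_j\ne\emptyset}\varepsilon_K^2 .
\]
Average in $x'$ with respect to $\omega$, using \eqref{mass}. Then integrate in $x$ over $B_j\cap\Omega_u$ and sum over $j$. With \eqref{ext} and $h\le r$, we obtain
\begin{align*}
c(v,v)&\lesssim\frac{r^4}\alpha\,m(v,v)+r^2\norm v_Y^2+\big(r^2h^2+r^4+r^nh^{4-n}\big)\norm{Lv}_H^2\\
&\lesssim r^2\norm v_Y^2+r^4\big(\norm{Lv}_H^2+\alpha^{-1}m(v,v)\big).
\end{align*}
Comparison with \eqref{rho} gives $\varrho\lesssim r$.

\emph{Step 3: $\alpha/\ell^2\lesssim1$.} By (e), $\Omega_u$ contains a ball $B(x_0,\kappa r_0)$. If $4\ell>\kappa r_0$, the claim follows from $\alpha\le1$. Otherwise, take $\chi\in C_c^\infty(B(x_0,4\ell))$ with $\chi=1$ on $B(x_0,2\ell)$ and $|\nabla\chi|\lesssim1/\ell$. By \eqref{mass} and (b),
\[
\alpha(2\ell)^{n-4}\le m(\chi,\chi)\le c_m\norm\chi_Y^2\lesssim\ell^{n-2}.
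\]
Steps 2 and 3, inserted in \eqref{LBd}, give $\bD\gtrsim\alpha/\ell^2$.
\end{proof}

Under these hypotheses, the estimator built on $\bD$ thus exceeds the one built on the exact inf-sup constant by at most a fixed factor. For observation on a measurable set one may take $c_m=C_\Omega^2$, so this factor does not depend on $\Oo$. In that case $\omega(B(x,r))\lesssim r^n$ gives $\ell\gtrsim\alpha^{1/4}$, and the mesh condition holds once $h/\alpha^{1/4}$ is small enough.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{th:main}, including $h\le c_0\ell$, the following hold.
\begin{enumerate}
\item[(i)] Let the observation domain $\Oo$ also satisfy {\rm(e)}, and put $\delta=\sup_{x\in\Omega_u}\operatorname{dist}(x,\Oo)$. Then, uniformly in $\delta$,
\[
\bN\simeq\frac\alpha{\delta^2+\sqrt\alpha}.
\]
\item[(ii)] Let $\Oo$ be measurable. If $|\Omega_u\setminus\Oo|=0$, then $\bN\simeq\sqrt\alpha$. Otherwise, $\bN=o(\sqrt\alpha)$ as $\alpha\to0$.
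\item[(iii)] If $d\omega=|x-x_0|^s\,dx$ on $\Omega$, with fixed $x_0\in\Omega_u$ and $s\ge0$, then $\bN\simeq\alpha^{(2+s)/(4+s)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) For $r<\delta$, some ball $B(x,r)$ with $x\in\Omega_u$ misses $\Oo$. Hence $\ell\ge\min\{\delta,r_0\}\gtrsim\delta$. For $2\delta<r\le r_0$, every such ball contains a ball of radius $\kappa r/2$ inside $\Oo$. Hence $\ell\simeq\delta+\alpha^{1/4}$.

(ii) In the first case, (e) gives $\omega(B(x,r))\simeq r^n$ for $x\in\Omega_u$ and $r\le r_0$, so $\ell\simeq\alpha^{1/4}$. In the second, $\omega(B(x,r))=o(r^n)$ at a density point $x$ of $\Omega_u\setminus\Oo$, so $\ell/\alpha^{1/4}\to\infty$.

(iii) By (e), $\inf_{x\in\Omega_u}\omega(B(x,r))\simeq r^{n+s}$ for $r\le r_0$, so $\ell\simeq\alpha^{1/(4+s)}$.
\end{proof}

By (i), the control domain may extend beyond the observation domain by a distance of order $\alpha^{1/4}$ without changing the order of $\bN$.

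\begin{remark}[On the hypotheses]
In case (i), $\bLB$ already has the right order, and (f) is not needed. Indeed, Step 1 does not use (f). For the lower bound, put $r=2\delta+\alpha^{1/4}$. If $r>r_0$, use \eqref{crude}. Otherwise, each ball $B_j$ of the covering in Step 2 contains a ball of radius $\kappa r/2$ inside $\Oo$. Poincar\'e's inequality on these balls, applied to an $H^1$ extension of $v$, gives $c(v,v)\le C(r^2\norm v_Y^2+m(v,v))$. So $\sigma_{\max}(\tau)\le Cr^2$ for $\tau\ge C$. The choice $\tau=\max\{C,C^2/\gamma^2\}\,r^4/\alpha$ gives $\beta_+\gtrsim\alpha/r^2$, while $\beta_-\gtrsim1$ by \eqref{crude}.

Some mesh condition is necessary in Theorem \ref{th:main}. If $\Oo=\Omega$, letting $\tau\to\infty$ in \eqref{LB} and using an inverse estimate gives $\beta_+\gtrsim h^2$. On a fixed mesh, $\bN$ then stays away from zero as $\alpha\to0$.
\end{remark}

\subsection{Asymptotic exactness and boundary control}
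Hypotheses (e) and (f) are not used in this subsection. Both results rest on the following consequence of Lemma \ref{lem:Lambda}.

\begin{lemma}\label{lem:test}
Let $\psi\in Y\cap H^2(\Omega)$ and $g\in U$ satisfy
\[
|a(\psi,v)-(g,Ev)_U|+|(\psi,v)_H|\le\varepsilon\norm v_Y\qquad\forall v\in Y .
\]
There is $C\lesssim1$ such that, if $d:=C(\varepsilon+h|\psi|_{H^2})<\norm\psi_Y$, then
\[
\bN\le\frac{\alpha\norm g_U^2+\big(m(\psi,\psi)^{1/2}+\sqrt{c_m}\,d\big)^2}{(\norm\psi_Y-d)^2}.
\]
\end{lemma}

\begin{proof}
Put $\theta_k=k/N_t$ and $\Theta^2=\Delta t\sum_k\theta_k^2\ge T/3$. Let $u=\theta g$ and $w=Su-\theta I_h\psi$. Then
\[
\kk(w,z)=\Delta t\sum_k\Big[\theta_k\big((g,Ez_k)_U-a(I_h\psi,z_k)\big)-T^{-1}(I_h\psi,z_k)_H\Big].
\]
Take $z=w$, and use \eqref{coer}, $T\ge1$ and $\norm{\psi-I_h\psi}_Y\lesssim h|\psi|_{H^2}$. For a suitable $C$, this gives $\norm{Su-\theta\psi}_{L^2(0,T;Y)}\le\Theta d$. Now apply $\bN\le J_0(u)/\norm{Su}_\Q^2$ and the triangle inequality.
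\end{proof}

\begin{theorem}\label{th:exact}
In the setting of this section, consider distributed control on a fixed nonempty open set $\Omega_u$ and observation on $\Oo\supseteq\Omega_u$. Suppose that {\rm(a)} holds with $\gamma=\nu$. If $\alpha\to0$ and $h=o(\sqrt\alpha)$, then
\[
\frac{\bLB}{2\nu\sqrt\alpha}\to1\qquad\text{and}\qquad\frac{\bN}{2\nu\sqrt\alpha}\to1,
\]
uniformly in $\Delta t$ and $T\ge1$.
\end{theorem}

\begin{proof}
Since $\sigma_{\max}(1)\le0$, we have $\beta_+\ge2\nu\sqrt\alpha/(1+\alpha)$. By \eqref{crude}, $\bLB$ obeys the same bound for small $\alpha$.

For the upper bound, fix $\chi\in C_c^\infty(\Omega_u)$ with $\norm\chi_H^2=2$. Put $r^2=\nu\sqrt\alpha$, $\psi=\chi\cos(x_1/r)$ and $g=-\nu\Delta\psi+b\cdot\nabla\psi+b_0\psi$. Then $a(\psi,v)=(g,Ev)_U$ on $Y$. As $r\to0$,
\[
m(\psi,\psi)\to1,\qquad r\norm\psi_Y\to1,\qquad r^2\norm g_U\to\nu,\qquad|\psi|_{H^2}\lesssim r^{-2}.
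\]
Integration by parts in $x_1$ gives $|(\psi,v)_H|\lesssim r\norm v_Y$. So Lemma \ref{lem:test} applies with $d\lesssim r+h/r^2\to0$, and
\[
\bN\le(1+o(1))(\alpha\nu^2r^{-4}+1)\,r^2=(2+o(1))\,\nu\sqrt\alpha .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:bdry}
In the setting of this section, let $n\in\{2,3\}$. Consider boundary control on a fixed nonempty set $\Gamma_u\subseteq\Gamma_N$ that is open in $\partial\Omega$, and observation on a fixed Lipschitz domain $\Oo\subseteq\Omega$ with $\Gamma_u\subset\partial\Oo$. Then
\[
\bN\ge\bLB\gtrsim\alpha^{2/3}.
\]
If $\alpha$ is small enough and $h\le\alpha^{2/3}$, then also $\bN\lesssim\alpha^{2/3}$.
\end{theorem}

\begin{proof}
The trace inequality $\norm v_{L^2(\partial\Oo)}^2\lesssim\norm v_{L^2(\Oo)}\norm v_{H^1(\Oo)}$ \cite{BS} gives $c(v,v)\lesssim m(v,v)^{1/2}\norm v_Y$. By Young's inequality, $\sigma_{\max}(\tau)\le C/\tau$. For $\tau=(C/\gamma)^{2/3}\alpha^{-1/3}$ we have $C/\tau=\gamma\sqrt{\alpha\tau}$, so
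\[
\beta_+\ge\frac{\gamma\sqrt{\alpha\tau}}{\alpha+\tau}\gtrsim\alpha^{2/3}.
\]
With \eqref{crude} for $\beta_-$, this proves the lower bound.

For the upper bound, choose coordinates and a ball $B$ centered at the origin such that $\Omega\cap B=\{x_n>0\}\cap B$ and $\partial\Omega\cap B\subset\Gamma_u$. Fix $\chi\in C_c^\infty(B)$ equal to one near the origin. Put $r=\alpha^{1/3}$, $\eta=e^{-x_n/r}\cos(x_1/r)$ and $\psi=\chi\eta\in Y$. For small $r$,
\[
\norm\eta_{L^2(\Omega\cap B)}\lesssim r^{1/2},\qquad\norm\psi_Y\gtrsim r^{-1/2},\qquad|\psi|_{H^2}\lesssim r^{-3/2}.
\]
Since $\eta$ is harmonic, $\Delta\psi=2\operatorname{div}(\eta\nabla\chi)-\eta\Delta\chi$. Let $\mathbf n$ be the outer normal, and put $g=\nu\partial_{\mathbf n}\psi-2\nu\eta\,\partial_{\mathbf n}\chi+(b\cdot\mathbf n)\psi$ on $\Gamma_u$. Then $\norm g_U\lesssim r^{-1}$, and integration by parts gives
\[
a(\psi,v)-(g,Ev)_U=\int_\Omega2\nu\eta\nabla\chi\cdot\nabla v+\nu\eta v\Delta\chi-\psi\operatorname{div}(bv)+b_0\psi v .
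\]
So Lemma \ref{lem:test} applies with $\varepsilon\lesssim r^{1/2}$. Since $h\le r^2$, also $d\lesssim r^{1/2}$. For small $r$ we conclude that
\[
\bN\lesssim r\,(\alpha r^{-2}+r)=2\alpha^{2/3}.\qedhere
\]
\end{proof}

\begin{remark}[Graetz flow]
The two benchmarks of \cite{SBR} have $c=m$, with $\alpha=0.01$ and $\alpha=0.07$. For the same reduced solution and the same $\gamma$, the closed form in Theorem \ref{th:lb} divides their estimator by about $19.8$ and $7.06$, respectively, at no extra cost. In the first benchmark, $b$ is divergence free, $b_0=0$ and $b\cdot\mathbf n\ge0$ on $\Gamma_N$. Hence $\gamma=\nu$ is admissible in the gradient norm, and Theorem \ref{th:exact} applies. Hypothesis (f) holds on that rectangle by reflection across $\Gamma_N$, so Theorem \ref{th:main} covers this benchmark with any measurable observation set.
\end{remark}

\begin{remark}[The steady case]
All the lower and upper bounds above also hold for $\beta_s$, and so does the error estimate. In the proofs, replace $\Q$ and $\kk$ by $Y_h$ and $a$, drop the time differences and the terms containing $1/T$, and replace the factors $k/N_t$ by one.
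\end{remark}

\section{Conclusions}\label{sec:end}

We extended the certificate of \cite{SBR} to arbitrary bounded, time-independent control and observation operators, with the best constant that coercivity alone can provide for all horizons. For distributed control of convection-diffusion equations, under (d)--(f) and on meshes resolving $\ell$, the inf-sup constant is of order $\alpha/\ell^2$. Spatial eigenvalue problems then suffice to bound it from below within a fixed factor.

These results compare lower bounds with the exact inf-sup constant. They do not bound the ratio of $\Delta_N$ to the true error, which also depends on the direction of the residual, and we have not run numerical experiments. Two-sided estimates remain open for control sets that violate (e), and for boundary control with a general observation set. The certificate \eqref{est} is valid in both cases.

\end{document}
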